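\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\PP{{\mathbb P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\FJ}{FJ}
\DeclareMathOperator{\KKT}{KKT}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Linear degree bounds for exact polynomial optimization strengthened with Fritz John conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider real polynomials $f,g_1,\dots,g_m$ in $n$ variables, of degree at most $d$, such that $f\ge0$ wherever all $g_j\ge 0$.
Mai [arXiv:2205.11797] bounded the degrees of the representations of $f$ on the Fritz John variety by a tower of five exponentials, and by a single exponential on its feasible part.
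We replace these bounds by $\kappa+(n+m+2)(d+\ell)$.
Here $\kappa$ is a lower bound for the order of every representation, and it vanishes when the complex Fritz John points with $f<0$ are isolated.
The number $\ell$ measures the degeneracy of the constraints and is at most $d+3$ for a ball, a cube or a simplex.
With explicit denominators, we obtain representations of degree $O((n+m)d)$ for all $f$ and $g$, with no assumption on critical points.
We derive corresponding orders of exactness for the moment relaxations.
Examples show that the order $nd$ is optimal and that neither $\kappa$ nor $\ell$ can be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Nichtnegativstellens\"atze and their degree bounds.}
By the theorem of Krivine \cite{krivine} and Stengle \cite{stengle}, non-negativity on a basic semi-algebraic set can always be certified by an algebraic identity.
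For $s$ polynomials of degree at most $d$ in $n$ variables, Lombardi, Perrucci and Roy \cite{lpr} bound the degree of such an identity by
\[
b(n,d,s):=2^{2^{\left(2^{\max\{2,d\}^{4^{n}}}+s^{2^{n}}\max\{2,d\}^{16^{n}\operatorname{bit}(d)}\right)}},
\]
where $\operatorname{bit}(d)$ is the number of binary digits of $d$.

\paragraph{Polynomial optimization.}
We write $\R_d[x]$ for the real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$.
Throughout the paper $d\ge1$, $f,g_1,\dots,g_m\in\R_d[x]$, $g=(g_1,\dots,g_m)$ and
\[
N:=n+m .
\]
The problem of interest is
\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x),\qquad S(g):=\{x\in\R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}.
\end{equation}
Lasserre's hierarchy \cite{lasserre} approximates $f^\star$ by semidefinite programs, which search for certificates of increasing degree.

\paragraph{Finite convergence.}
Nie, Demmel and Sturmfels \cite{nds}, Demmel, Nie and Powers \cite{dnp} and Nie \cite{nie13} obtain finite convergence by adding first-order optimality conditions to \eqref{eq:pop}.
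Small bounds on the order of exactness are known for finite varieties.
Hua and Qu \cite{huaqu} prove a bound linear in $nd$ for $n$ equations without solutions at infinity.
They point out that Karush--Kuhn--Tucker systems rarely satisfy this hypothesis, and ask for other conditions.
Baldi, Krick and Mourrain \cite{bkm} give bounds for finite varieties in terms of the regularity of the quotient algebra.
For the hierarchy without added equations, Huang \cite{huang} bounds the order under second-order optimality conditions. His bound depends on the coefficients.

\paragraph{Nichtnegativstellens\"atze based on Fritz John conditions.}
Mai \cite{mai1,mai2} works with the real variety $V(h_{\FJ})$ of the Fritz John equations, which contains every minimizer together with its multipliers.
Let $f\ge0$ on $S(g)$, and let $f$ take finitely many values on the critical set $C(g)$ of the constraints.
The main result \cite[Theorem 1]{mai2} says that $f$ agrees on $V(h_{\FJ})$ with an element of the preordering of order
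\begin{equation}\label{eq:old}
\tfrac12\, b(N+1,d+1,N+m+3)+dc,\qquad c:=(d+1)(2d+1)^{2N+1}.
\end{equation}
On the feasible part of $V(h_{\FJ})$ the order is exponential in $N$ \cite[Theorem 2]{mai2}.
Orders of exactness are obtained by substituting these bounds into $b$ once more \cite[Theorems 6 and 12]{mai2}; the same method is used in \cite{maimagron}.

\paragraph{Contribution.}
We isolate the two causes of large degrees in these theorems and show that everything else costs linear degree.
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem 1]{mai2}, the order
\[
\kappa+(N+2)(d+\ell)
\]
suffices (Theorem \ref{theo:rep}), and it is always smaller than \eqref{eq:old}.
Here $\kappa$ is the order needed to certify that the non-isolated Fritz John points with $f<0$ are infeasible. No representation has order below $\kappa$.
The number $\ell$ measures the cost of dividing by the multiplier of $\nabla f$.
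For $\R^n$, a ball, a cube or a simplex we have $\ell\le d+3$.
On these sets the optimal order is thus determined, for every $f$, up to an additive term $O(Nd)$, and the exponential bound of \cite[Theorem 2]{mai2} becomes $(N+2)(2d+3)$.
\item With explicit denominators, both parameters and the hypothesis on $C(g)$ disappear.
For all $f\ge 0$ on $S(g)$, we obtain degree $O(Nd)$ with a single square on the feasible part (Theorem \ref{theo:square}).
After multiplying $f$ by a general positive quadratic, we obtain degree $O(Nd)$ on the whole variety, with the quadratic module in place of the preordering (Theorem \ref{theo:twist}).
\item The strengthened moment relaxations are exact at order $2\kappa+O(N(d+\ell))$ for the Fritz John system and $2\kappa+O(Nd)$ for the Karush--Kuhn--Tucker system (Theorems \ref{theo:pop} and \ref{theo:kkt}).
Infinitely many minimizers, non-radical ideals and solutions at infinity are allowed.
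\item The order $nd$ is optimal, and each of $\kappa$ and $\ell$ can force exponential degree (Theorem \ref{theo:lower}).
\end{enumerate}
We do not improve the general bound of \cite{lpr}, which remains our worst-case estimate for $\kappa$.
Also, Theorem \ref{theo:pop} imposes Mai's finiteness hypothesis on the complex critical set, and its sum-of-squares version needs a ball constraint.

As in \cite{nds,dnp,mai2}, we treat each level of $f$ separately and glue the results by interpolation. There are two new steps.
First, Lagrange interpolation in $f$ pays for each of the exponentially many levels, whereas we separate all levels in degree $N(d+1)$ (Lemma \ref{lem:interp}).
For this we combine the H\"ormander--Bombieri method \cite{hormander,bombieri} with the finiteness of asymptotic critical values \cite{kos,jk}. Values at infinity were used in optimization, for another purpose, by Schweighofer \cite{schweighofer}.
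Second, we show that a positive functional of linear order annihilates the complex radical of its equations (Lemma \ref{lem:radical}).
Without a bound on the order, this goes back to Lasserre, Laurent and Rostalski \cite{llr}.
Our proof uses multiplier ideals, following the approach of Ein and Lazarsfeld \cite{el} to the effective Nullstellensatz.

\paragraph{Organization.}
Section \ref{sec:prelim} contains the tools.
Section \ref{sec:FJ} proves the representations based on the Fritz John conditions, and Section \ref{sec:pop} applies them to optimization.
Section \ref{sec:KKT} treats the Karush--Kuhn--Tucker conditions.
Section \ref{sec:lower} gives the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{First-order optimality conditions and critical points}\label{sec:cond}

For a vector $h$ of polynomials, $V(h)$ and $V_\C(h)$ are its real and complex zero sets.
With $\lambda=(\lambda_1,\dots,\lambda_m)$, $\mu=(\mu_0,\dots,\mu_m)$ and $e\in\{1,2\}$, put
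\begin{align*}
h_{\KKT}&:=\Big(\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m\Big),\\
h_{\FJ}^{(e)}&:=\Big(\mu_0^e\nabla f-\sum_{j=1}^m\mu_j^e\nabla g_j,\ \mu_1^eg_1,\dots,\mu_m^eg_m,\ 1-\sum_{j=0}^m\mu_j^2\Big).
\end{align*}
The systems $h_{\FJ}:=h^{(1)}_{\FJ}$ and $h^{(2)}_{\FJ}$ are those of \cite{mai2} with arbitrary and with non-negative multipliers.
By the Fritz John theorem, every minimizer of \eqref{eq:pop} extends to a point of $V(h_{\FJ}^{(e)})$.

Define the $N\times m$ matrix
\[
\varphi^g:=\begin{bmatrix}\nabla g_1\ \cdots\ \nabla g_m\\ \diag(g_1,\dots,g_m)\end{bmatrix}.
\]
Let $C_\C(g)\subset\C^n$ be the set where its rank is less than $m$, and let $C(g):=C_\C(g)\cap\R^n$.
A point $(x,\mu)\in V_\C(h_{\FJ}^{(e)})$ with $\mu_0=0$ has $x\in C_\C(g)$.
If instead $\mu_0\neq0$, then $\lambda_j=\mu_j^e/\mu_0^e$ defines a point $(x,\lambda)\in V_\C(h_{\KKT})$.

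\subsection{Quadratic modules, preorderings, and ideals}

Let $z$ be a vector of variables containing $x$, and let $G$ and $h$ be vectors of real polynomials in $z$.
The set $Q_r(G)$ consists of the sums $\sigma_0+\sum_j\sigma_jG_j$ in which the $\sigma_j$ are sums of squares in $\R[z]$ and every term has degree at most $2r$.
The set $I_r(h)$ consists of the sums $\sum_j\psi_jh_j$ with $\psi_j\in\R[z]$ and $\deg(\psi_jh_j)\le 2r$.
We call $r$ the order.
Let $\Pi g$ be the vector of all products of distinct entries of $g$.
From now on $G$ is either $g$, which gives the truncated quadratic module, or $\Pi g$, which gives the truncated preordering.

\subsection{Asymptotic critical values}

The next lemma is a logarithmic variant of the finiteness theorems in \cite{kos,jk}. We include a proof of the form that we need.

\begin{lemma}\label{lem:malgrange}
Let $F\in\C[z_1,\dots,z_M]$ and $H:=(z_i\,\partial F/\partial z_i)_{i=1}^M$.
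There is a finite set $K\subset\C$ such that $\inf\{|H(z)|:F(z)\notin U\}>0$ for every open set $U\supset K$.
\end{lemma}

\begin{proof}
We may assume that $F$ is not constant, so that $H\ne0$.
Let $\Gamma\subset\PP^M\times\PP^1\times\PP^M$ be the closure of the graph of $(F,H)$.
Let $Z\subsetneq\Gamma$ be the closed subvariety on which the last coordinate is $0\in\C^M$, and let $K$ be the image of $Z$ in $\PP^1$.
By Hironaka's theorem there is a birational morphism $\nu:X\to\Gamma$, with $X$ smooth and projective, such that $\nu^{-1}(Z)$ is a divisor, possibly empty.

Let $E$ be a component of this divisor, with local equation $\zeta$ at a general point.
Near that point $z_i=\zeta^{a_i}u_i$ with integers $a_i$ and units $u_i$.
Each $H_i$ is regular there and vanishes on $E$, so $H_i/\zeta$ is regular.
Hence the form
\[
dF=\sum_{i}H_i\frac{dz_i}{z_i}=\sum_i\frac{H_i}{\zeta}\Big(a_i\,d\zeta+\zeta\,\frac{du_i}{u_i}\Big)
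\]
is regular and restricts to zero on $E$.
So $F$ has no pole along $E$ and is constant on $E$. Therefore $K$ is a finite subset of $\C$.

Suppose that $H(z^{(k)})\to0$ and $F(z^{(k)})\notin U$ for all $k$.
By compactness the sequence has a cluster point in $\Gamma$. This point lies in $Z$ and its second coordinate lies outside $U$, which is impossible.
\end{proof}

\subsection{Interpolation in linear degree}

We use H\"ormander's theorem in the following form \cite{hormander,demailly}.
Let $\Phi=\Phi_0+\Phi_1$ on $\C^M$, where $\Phi_0$ is smooth and strictly plurisubharmonic and $\Phi_1$ is plurisubharmonic.
Let $v$ be a smooth $\bar\partial$-closed $(0,1)$-form, with pointwise norm $|v|_0$ in the metric $i\partial\bar\partial\Phi_0$.
If $|v|_0^2\exp(-\Phi)$ is Lebesgue integrable, then $\bar\partial u=v$ has a solution for which $|u|^2\exp(-\Phi)$ is integrable.

\begin{lemma}\label{lem:L2}
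Write $z=(x,y)\in\C^{n_1}\times\C^{n_2}$ and $M=n_1+n_2$, where $n_2=0$ is allowed.
Let $H\neq0$ be a vector of polynomials of degree at most $a_1$ in $x$ and at most $a_2$ in $y$.
Let $F:\C^M\to\C^k$ be a polynomial map and let $\chi:\C^k\to\C$ be smooth with compact support.
Assume that $|H|$ is bounded away from zero on $F^{-1}(\supp\bar\partial\chi)$.
Then $\chi\circ F$ agrees on $V_\C(H)$ with a polynomial of degree at most $Ma_1$ in $x$ and at most $Ma_2$ in $y$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\varepsilon':=\varepsilon(1+\deg F)<1$. Put $\Phi_1:=M\log|H|^2$ and
\[
\Phi_0:=\varepsilon\log(1+|F|^2)+(n_1+\varepsilon)\log(1+|x|^2)+(n_2+\varepsilon)\log(1+|y|^2).
\]
Let $v:=\bar\partial(\chi\circ F)=F^*\bar\partial\chi$.
The form $\bar\partial\chi$ is bounded in the Fubini--Study metric $\omega$ of $\C^k$, and $i\partial\bar\partial\Phi_0\ge\varepsilon F^*\omega$. Thus $|v|_0$ is bounded.
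Moreover $\exp(-\Phi_1)$ is bounded on $\supp v$, and $\exp(-\Phi_0)$ is integrable.
H\"ormander's theorem gives $u$ with $\bar\partial u=v$ and $\int|u|^2\exp(-\Phi)<\infty$.
The function $p:=\chi\circ F-u$ is entire. In particular $u$ is continuous.

Near a zero $z^\circ$ of $H$ we have $|H(z)|=O(|z-z^\circ|)$, so $|H|^{-2M}$ is not integrable there.
It follows that $u(z^\circ)=0$. Thus $p=\chi\circ F$ on $V_\C(H)$.

Finally, $\exp(-\Phi)$ is at least a positive multiple of the integrable function
\[
W:=(1+|x|^2)^{-(Ma_1+n_1+\varepsilon')}(1+|y|^2)^{-(Ma_2+n_2+\varepsilon')}.
\]
Since $\chi$ is bounded, $\int|p|^2W<\infty$.
The monomials are orthogonal for $W$ on every polydisc centered at the origin.
Hence each monomial $x^\alpha y^\gamma$ occurring in $p$ satisfies $\int|x^\alpha y^\gamma|^2W<\infty$.
This means $|\alpha|<Ma_1+\varepsilon'$ and $|\gamma|<Ma_2+\varepsilon'$, which proves the degree bounds.
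\end{proof}

\begin{lemma}\label{lem:interp}
The following statements hold.
\begin{enumerate}
\item The set $f(V_\C(h_{\KKT}))$ is finite. For every function $\phi:\C\to\C$, there is $p\in\C[x,\lambda]$, of degree at most $Nd$ in $x$ and at most $N$ in $\lambda$, such that $p=\phi\circ f$ on $V_\C(h_{\KKT})$.
\item Let $h$ be a vector of polynomials of degree at most $\delta$ in $M$ variables, and let $z^\circ$ be an isolated point of $V_\C(h)$. Some polynomial of degree at most $M\delta$ equals $1$ at $z^\circ$ and $0$ on the rest of $V_\C(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:malgrange} to the Lagrangian $F=f-\sum_j\lambda_jg_j$, which we may assume to be non-constant.
The entries of $H$ are $x_i\,\partial F/\partial x_i$ and $-\lambda_jg_j$. They have degree at most $d$ in $x$ and at most $1$ in $\lambda$.
On $V_\C(h_{\KKT})$ we have $H=0$ and $F=f$, so the values of $f$ there lie in $K$.
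Choose a smooth compactly supported $\chi$ that equals the constant $\phi(t)$ near each $t\in K$.
Lemma \ref{lem:malgrange} gives the hypothesis of Lemma \ref{lem:L2}, and the first statement follows.

For the second, use Lemma \ref{lem:L2} with $n_2=0$, $H=h$ and $F$ the identity.
Take $\chi$ equal to $1$ near $z^\circ$, with a support that contains no other point of $V_\C(h)$.
\end{proof}

\subsection{Sum-of-squares representations on admissible sets}

Let $h$ be a vector in $\R_\delta[z]$, where $z$ has $M$ entries and contains $x$.
We call $T\subset V_\C(h)$ \emph{admissible} if it is stable under complex conjugation and $f(T)$ is finite.
In this subsection ``isolated'' means isolated in $V_\C(h)$.
For real $t<0$, let $T_t$ be the set of non-isolated points of $T$ at which $f=t$. Define
\[
\kappa(T,G):=\inf\{k\in\N:\text{ for each } t<0,\text{ some }\sigma_t\in Q_k(G)\text{ equals }-1\text{ on }T_t\}.
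\]
In particular $\kappa(T,G)=0$ if all points of $T$ at which $f$ is real and negative are isolated.
Upper bounds involving $\kappa(T,G)$ are asserted only when it is finite.

\begin{lemma}\label{lem:glue}
Let $f$ be non-negative on $S(g)$, let $T$ be admissible, and put $\kappa=\kappa(T,G)$.
\begin{enumerate}
\item If $G=\Pi g$, then $\kappa\le b(n,d,m+2)/2$.
\item If some $q\in Q_w(G)$ agrees with $f$ on $T$, then $w\ge\kappa$.
\item Let $s\ge M\delta$. Assume that every function $\phi\circ f$ agrees on $T$ with a complex polynomial of degree at most $s$.
Then some $q\in Q_{\kappa+s+d}(G)$ agrees with $f$ on $T$.
If $f\ge0$ on $T$, we can take $q=p^2$ with $p\in\R_s[z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t<0$ the set $S(g)\cap V(f-t)\subset\R^n$ is empty.
By \cite{lpr}, in the form of \cite[Lemma 1]{mai2}, this implies $-1\in Q_k(\Pi g)+I_k(f-t)$ for $k=b(n,d,m+2)/2$. This proves the first statement.
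For the second, take $\sigma_t=q/|t|$.

For the third, consider a function $\psi:T\to\C$ that satisfies $\psi(\bar z)=\overline{\psi(z)}$ and depends only on $f$ at the non-isolated points.
There are finitely many isolated points, so the assumption and Lemma \ref{lem:interp}(2) show that $\psi$ is the restriction of a polynomial of degree at most $s$.
Averaging this polynomial with its conjugate makes it real.

For $1\le j\le m$, let $A_j$ be the set of real isolated points of $T$ at which $f<0$ and $j$ is the least index with $g_j<0$.
Every real isolated point with $f<0$ belongs to one of these sets.
Let $A_0$ be the complement in $T$ of all the $A_j$ and all the $T_t$.
Define functions on $T$ by
\[
p_0=\sqrt f\ \text{ on }A_0,\qquad p_j=\sqrt{f/g_j}\ \text{ on }A_j,\qquad \tilde p_t=\sqrt{-t}\ \text{ on }T_t,
\]
each extended by zero.
For $p_0$ we take the principal square root where $f\notin(-\infty,0)$.
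The other points of $A_0$ are isolated and non-real, and we assign the two values $\pm i\sqrt{-f}$ to each conjugate pair.
All these functions are of the type just considered, so they extend to elements of $\R_s[z]$. Then
\[
q:=p_0^2+\sum_{j=1}^mg_jp_j^2+\sum_{t\in f(T),\ t<0}\sigma_t\,\tilde p_t^{\,2}
\]
lies in $Q_{\kappa+s+d}(G)$ and equals $f$ on $T$. If $f\ge0$ on $T$, then $T=A_0$ and $p_0^2$ suffices.
\end{proof}

\subsection{Moment/Sum-of-squares relaxations}

For $2r\ge d$, the relaxations of order $r$ have the values
\begin{align*}
\rho_r(f,G,h)&:=\sup\{\xi\in\R: f-\xi\in Q_r(G)+I_r(h)\},\\
\tau_r(f,G,h)&:=\inf\{L(f): L\in\R_{2r}[z]^*,\ L(1)=1,\ L\ge0\text{ on }Q_r(G)+I_r(h)\}.
\end{align*}
Clearly $\rho_r\le\tau_r$.
In \cite{mai2} the equations enter the moment program through localizing matrices, which may omit the top degree. With that convention our orders of exactness increase by at most one.

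The next lemma replaces the second use of the bound $b$ in \cite{mai2}.
Positivity is essential in it, since ideal membership alone requires exponential degree \cite{kollar}.

\begin{lemma}\label{lem:radical}
Let $h$ be a vector in $\R_\delta[z]$, where $z$ has $M$ entries, and let $u\in\R_a[z]$ vanish on $V_\C(h)$.
Let $r>a+(M+1)\delta$.
If $L\in\R_{2r}[z]^*$ is non-negative on squares and zero on $I_r(h)$, then $L(u)=0$.
\end{lemma}

\begin{proof}
We may assume $h\ne0$.
Extend $L$ complex linearly and regard it as a functional on forms of degree $2r$ in $(z_0,z)$.
Let $\overline P$ be obtained from $P$ by conjugating the coefficients.
Then $(P,P')\mapsto L(P\overline{P'})$ is a positive semidefinite Hermitian form on the forms of degree $r$.

Let $\mathfrak a$ be the ideal sheaf on $\PP^M$ generated by the forms $\tilde h_j:=z_0^\delta h_j(z/z_0)$.
The form $U:=z_0^{a+1}u(z/z_0)$ is divisible by $z_0$, so it vanishes on the whole zero set of $\mathfrak a$.
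Take a log resolution $\nu:X\to\PP^M$ with $\mathfrak a\mathcal O_X=\mathcal O_X(-E)$ and $E=\sum_ia_iE_i$, $a_i\ge1$.
For rational $c\ge0$, the multiplier ideal is
\[
\mathcal J(c):=\nu_*\mathcal O_X(K_{X/\PP^M}-\lfloor cE\rfloor).
\]
Write $J_k(c):=H^0(\PP^M,\mathcal J(c)\otimes\mathcal O(k))$. This is a space of forms of degree $k$, and $J_k(0)$ contains all of them.
Fix a positive integer $A\ge\max_i a_i$.
For $k\ge(M+1)\delta$ and $0\le c\le M+1$, we have three facts.
\begin{enumerate}
\item[(a)] Every element of $J_k(M+1)$ is a sum $\sum_jP_j\tilde h_j$ with forms $P_j$ of degree $k-\delta$.
This is the global form of Skoda's division theorem, which holds for $k\ge(M+1)\delta-M$; see \cite{el} and \cite[Section 9.6]{laz}.
\item[(b)] For $l\ge0$, the products of elements of $J_k(c)$ with forms of degree $l$ span $J_{k+l}(c)$.
Indeed, Nadel's theorem \cite[Section 9.4]{laz} gives $H^i(\mathcal J(c)\otimes\mathcal O(j))=0$ whenever $i>0$ and $j+M+1>c\delta$.
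So $\mathcal J(c)$ is $k$-regular, and Mumford's theorem \cite[Section 1.8]{laz} applies.
\item[(c)] If $c\ge1/A$, then $U\cdot J_k(c-1/A)\subset J_{k+a+1}(c)$.
Indeed, $U$ vanishes along each $E_i$, and $\lfloor ca_i\rfloor\le\lfloor(c-1/A)a_i\rfloor+1$.
\end{enumerate}

Put $k:=r-a-1\ge(M+1)\delta$. We prove by descending induction on $c=M+1,\,M+1-1/A,\dots,0$ that
\begin{equation}\label{eq:induction}
L(UP)=0\quad\text{for all }P\in J_{k+r}(c).
\end{equation}
For $c=M+1$ this follows from (a).
Assume \eqref{eq:induction} for some $c\ge1/A$, and let $R\in J_k(c-1/A)$.
By (c) we have $UR\overline R\in J_{k+r}(c)$. Since $U$ is real, we get $L(UR\cdot\overline{UR})=0$.
The form $UR$ has degree $r$, so the Cauchy--Schwarz inequality gives $L(URP')=0$ for every form $P'$ of degree $r$.
By (b), the products $RP'$ span $J_{k+r}(c-1/A)$.
This proves \eqref{eq:induction} for $c-1/A$, in the same degree as before.
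Finally, $c=0$ and $P=z_0^{k+r}$ give $L(u)=0$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $h$ be a vector in $\R_\delta[z]$, where $z$ has $M$ entries.
Assume that some global minimizer of \eqref{eq:pop} extends to a point of $V(h)$.
\begin{enumerate}
\item If $2w\ge d$ and some $q\in Q_w(G)$ agrees with $f-f^\star$ on $V_\C(h)$, then $\tau_r(f,G,h)=f^\star$ for all $r>2w+(M+1)\delta$.
\item If $R-|z|^2\in Q_1(G)+I_1(h)$ for some $R>0$, then $\rho_r(f,G,h)=\tau_r(f,G,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Evaluation at the given point shows that $\tau_r\le f^\star$.
For a feasible $L$, Lemma \ref{lem:radical} gives $L(f)-f^\star=L(q)\ge0$. This proves the first statement.

The second is due to Josz and Henrion \cite{jh}; here is a short argument.
The cone $\mathcal C=Q_r(G)+I_r(h)$ contains $R^k-|z|^{2k}$ for $k\le r$, and hence $R^{|\alpha|}-z^{2\alpha}$ for $|\alpha|\le r$.
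It also contains $(z^\alpha\pm z^\gamma)^2$ for $|\alpha|,|\gamma|\le r$. So $1$ is an interior point of $\mathcal C$ in $\R_{2r}[z]$.
For $\xi>\rho_r$, separation gives $L\neq0$ with $L\ge0$ on $\mathcal C$ and $L(f-\xi)\le0$.
Then $L(1)>0$, and so $\tau_r\le\xi$.
\end{proof}

\section{Degree bounds for the representations based on the Fritz John conditions}\label{sec:FJ}

\subsection{The case without denominators}

By Section \ref{sec:cond} and Lemma \ref{lem:interp}(1), a conjugation-stable set $T\subset V_\C(h^{(e)}_{\FJ})$ is admissible as soon as $f$ takes finitely many values on $T\cap\{\mu_0=0\}$.
Thus the following sets are admissible:
\begin{itemize}
\item $V(h_{\FJ})$, if $f(C(g))$ is finite, as in \cite[Theorem 1]{mai2};
\item $(S(g)\times\R^{m+1})\cap V(h_{\FJ})$, if $f(C(g)\cap S(g))$ is finite, as in \cite[Theorem 2]{mai2};
\item their analogues for $e=2$, under the hypotheses of \cite[Theorems 3 and 4]{mai2};
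\item $V(h_{\FJ})\setminus\{\mu_0=0\}$, with no hypothesis, as in \cite[Theorem 5]{mai2}.
\end{itemize}
For admissible $T$, let $\ell(T)$ be the least integer $\ell\ge2$ for which there are $0\neq\pi\in\C[t]$ and $\beta\in\C[x,\mu]$ with
\begin{equation}\label{eq:ell}
\pi(f)=\mu_0^e\,\beta\ \text{ on }T,\qquad d\deg\pi\le\ell,\qquad\deg\beta\le\ell-2 .
\end{equation}
Taking $\beta=0$ shows that $\ell(T)\le\max\{2,d\,|f(T)|\}$.
Our main result is the following.

\begin{theorem}\label{theo:rep}
Let $f$ be non-negative on $S(g)$ and let $T\subset V_\C(h^{(e)}_{\FJ})$ be admissible. Set
\[
w:=\kappa(T,G)+(n+m+2)\,(d+\ell(T)).
\]
Then there is $q\in Q_w(G)$ such that $f-q$ vanishes on $T$, and no such $q$ has order less than $\kappa(T,G)$.
If $T\subset S(g)\times\R^{m+1}$, then $\kappa(T,G)=0$ and $q$ can be taken to be a single square.
\end{theorem}

\begin{proof}
Put $\ell=\ell(T)$ and $s=(N+1)(d+\ell)$.
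The system $h^{(e)}_{\FJ}$ has $M=N+1$ variables and degree at most $\delta=d+2$, so $s\ge M\delta$.
By Lemma \ref{lem:glue}, it suffices to interpolate an arbitrary function $\phi\circ f$ on $T$ in degree $s$.

Take $\pi$ and $\beta$ as in \eqref{eq:ell}.
Let $\eta\in\C[t]$ have degree less than $\deg\pi$ and agree with $\phi$ at the roots of $\pi$; if $\pi$ is constant, let $\eta=0$.
Let $p$ be the polynomial given by Lemma \ref{lem:interp}(1) for the function $(\phi-\eta)/\pi^{N+1}$, extended by zero at the roots of $\pi$. Define
\[
P:=\eta(f)+\pi(f)^{N+1}\,p\Big(x,\frac{\beta\mu_1^e}{\pi(f)},\dots,\frac{\beta\mu_m^e}{\pi(f)}\Big),
\]
with the denominators cleared term by term.
Since $p$ has degree at most $N$ in $\lambda$, the second summand is a polynomial multiple of $\pi(f)$.
Also $\deg P\le Nd+(N+1)\ell\le s$.

Let $(x,\mu)\in T$. If $\pi(f(x))=0$, then $P(x,\mu)=\eta(f(x))=\phi(f(x))$.
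Otherwise $\mu_0\ne0$, and $\beta\mu_j^e/\pi(f)=\mu_j^e/\mu_0^e$ at this point.
So $p$ is evaluated at a point of $V_\C(h_{\KKT})$, and again $P(x,\mu)=\phi(f(x))$.
\end{proof}

We next bound $\ell$, using the Lagrange multiplier expressions of Nie \cite{nie19}.

\begin{lemma}\label{lem:ell}
In each of the following cases, $V_\C(h^{(e)}_{\FJ})$ is admissible and the bound holds for all its admissible subsets $T$.
\begin{enumerate}
\item If $m=0$, or if $g$ is one of $(1-|x|^2)$, $(1-x_1^2,\dots,1-x_n^2)$ and $(x_1,\dots,x_n,1-\sum_ix_i)$, then $\ell(T)\le d+3$.
\item If $f(C_\C(g))$ is finite, then $\ell(T)\le\gamma(g)\,d$, where $\gamma(g)$ does not depend on $f$ or $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a polynomial matrix $B$ satisfies $B\varphi^g=\pi(f)\,\mathrm{Id}_m$ with $\pi\neq0$.
Put $\Lambda:=B\binom{\nabla f}{0}$.
On $V_\C(h^{(e)}_{\FJ})$ we have $\pi(f)\mu_j^e=\mu_0^e\Lambda_j$ for $j\ge1$, and therefore
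\[
\pi(f)=\pi(f)\sum_{j=0}^m\mu_j^2=\mu_0^e\Big(\mu_0^{2-e}\pi(f)+\sum_{j=1}^m\mu_j^{2-e}\Lambda_j\Big).
\]
So this variety is admissible, and $\ell(T)\le\max\{d\deg\pi+3,\ \deg B+d+2\}$.

In the first case we take $\pi=1$ and $\deg B\le1$.
For the ball, $B=(-x^\top/2,\ 1)$. For the cube, $B=(-\diag(x)/2,\ \mathrm{Id}_n)$.
For the simplex, the last row of $B$ is $(-x^\top,1,\dots,1)$, and row $i\le n$ is the last row plus the $i$th unit vector.

In the second case, let $J\subset\C[x]$ be generated by the $m\times m$ minors of $\varphi^g$.
Let $C_\C(g)$ have $a$ irreducible components, and choose $k$ with $(\sqrt J)^k\subset J$.
The function $f$ is constant on each component, with values $t_1,\dots,t_a$.
Then $\pi(f)\in J$ for $\pi=\prod_i(t-t_i)^k$.
Division by a Gr\"obner basis for a graded order writes $\pi(f)$ as a combination of the minors with coefficients of degree at most $akd+\gamma'$, where $\gamma'$ depends only on $g$.
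By Cramer's rule, each minor times $\mathrm{Id}_m$ is a left multiple of $\varphi^g$. This gives a matrix $B$ of the required degree.
\end{proof}

\begin{remark}\label{rem:compare}
In the setting of \cite[Theorem 1]{mai2} we have $T=V(h_{\FJ})$ and $G=\Pi g$, and the proof given there shows that $|f(T)|\le c$.
So Theorem \ref{theo:rep} and Lemma \ref{lem:glue}(1) always give
\[
w\le\tfrac12\,b(n,d,m+2)+(N+2)\,d\,(c+1).
\]
This is smaller than \eqref{eq:old}, where the tower is evaluated at $n+m+1$ variables.

For the constraints in Lemma \ref{lem:ell}(1) and every $f\ge0$ on $S(g)$, the least order of a representation lies between $\kappa$ and $\kappa+(N+2)(2d+3)$.
If the Fritz John points with $f<0$ are isolated in $V_\C(h_{\FJ})$, then $\kappa=0$ even for $G=g$.
The bound for the quadratic module is then linear and independent of the coefficients, unlike the one in \cite[Section 6]{mai2}.
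\end{remark}

\subsection{The case with denominators}

The next two theorems hold for arbitrary constraints, and their bounds depend only on $n$, $m$ and $d$.
Like \cite[Theorem 5]{mai2}, they certify non-negativity at the feasible Fritz John points with $\mu_0\neq0$. They use a higher power of $\mu_0$ than that theorem.

\begin{theorem}\label{theo:square}
Let $f$ be non-negative on $S(g)$ and set $w:=(n+m+1)(d+1)$.
Then there is $p\in\R_w[x,\mu]$ such that $\mu_0^{2(n+m+1)}f-p^2$ vanishes on $(S(g)\times\R^{m+1})\cap V(h_{\FJ})$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:interp}(1) to $\phi(t)=\sqrt{|t|}$, and take real parts of the coefficients to obtain $p_0\in\R[x,\lambda]$.
Then $p_0^2=|f|$ on $V(h_{\KKT})$.
The polynomial $p:=\mu_0^{N+1}p_0(x,\mu_1/\mu_0,\dots,\mu_m/\mu_0)$ has degree at most $Nd+N+1\le w$.
It satisfies the required identity where $\mu_0\ne0$. It is divisible by $\mu_0$, so the identity also holds where $\mu_0=0$.
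\end{proof}

For $a=(a_0,\dots,a_n)$, put $\theta_a:=a_0+\sum_{i=1}^n(a_ix_i+x_i^2)$.
If $\theta_a>0$ on $\R^n$, then $f$ and $\theta_af$ have the same sign everywhere.

\begin{theorem}\label{theo:twist}
Let $f$ be non-negative on $S(g)$ and set $w:=(n+m+2)(d+3)$.
There is a proper algebraic subset $Z\subset\R^{n+1}$ with the following property.
For every $a\in\R^{n+1}\setminus Z$ with $\theta_a>0$ on $\R^n$, there is $q\in Q_{2w}(g)$ such that
$\mu_0^{2w}\theta_af-q$ vanishes on the whole Fritz John variety of the objective $\theta_af$ and the constraints $g$.
\end{theorem}

\begin{proof}
Let $T$ be the complex Karush--Kuhn--Tucker variety of $\theta_af$ and $g$.
We first show that, for general $a$, each non-zero value of $\theta_af$ on $T$ is taken at only one point $x$.

For $J\subset\{1,\dots,m\}$, let $X_J$ be the set of $x\in\C^n$ at which $f\ne0$, $g_j=0$ for $j\in J$, and the gradients $\nabla g_j$, $j\in J$, are independent.
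If non-empty, it is smooth of dimension $n-|J|$.
Let $Y_J\subset X_J\times\C^{n+1}$ consist of the pairs $(x,a)$ such that $x$ is a critical point of $\theta_af$ on $X_J$.
If $(x,\lambda)\in T$ and $f(x)\neq0$, then $(x,a)\in Y_J$, where $J$ indexes a basis of the span of the active gradients.

Fix $x\in X_J$. Since $f(x)\ne0$, the affine map $a\mapsto d(\theta_af)|_{T_xX_J}$ is surjective.
So $Y_J$ is an affine bundle over $X_J$ of total dimension $n+1$.
Over a dense Zariski open subset of $\C^{n+1}$, all the projections $Y_J\to\C^{n+1}$ are therefore finite unramified coverings, possibly empty.
Let $x(a)$ be a local branch of one of them, with value $t(a)=(\theta_af)(x(a))$. Since $x(a)$ is critical,
\[
\nabla t(a)=f(x(a))\cdot(1,x(a)),
\]
and this vector determines $x(a)$.
Hence two branches with the same value function coincide, even if they come from different sets $J$.
The constructible set of those $a$ for which two different points share a value thus has empty interior.
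It lies in a proper algebraic subset of $\C^{n+1}$, and we let $Z$ be the real part of that subset.

Now let $a$ be as in the statement, and let $t<0$ be a value of $\theta_af$ on $T$.
The corresponding point $x$ is unique, hence real. It lies outside $S(g)$, so $g_j(x)<0$ for some $j$.
The polynomial $\sigma_t=g_j/|g_j(x)|$ equals $-1$ on this level. So $\kappa(T,g)\le d$ for the objective $\theta_af$.

Apply Lemmas \ref{lem:interp}(1) and \ref{lem:glue}(3) with $d+2$ in place of $d$ and $s=N(d+3)$.
They give $q_0\in Q_{w-1}(g)$ that equals $\theta_af$ on $T$.
Put $q:=\mu_0^{2w}q_0(x,\mu_1/\mu_0,\dots,\mu_m/\mu_0)$.
Each square in $q_0$ becomes the square of a polynomial divisible by $\mu_0$, and its degree grows by at most $2w$.
So $q\in Q_{2w}(g)$, and we conclude as in Theorem \ref{theo:square}.
\end{proof}

\section{Convergence rate for exact polynomial optimization based on the Fritz John conditions}\label{sec:pop}

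\begin{theorem}\label{theo:pop}
Assume that the infimum in \eqref{eq:pop} is attained and that $f(C_\C(g))$ is finite.
Let $T=V_\C(h^{(e)}_{\FJ})$ and $\ell=\ell(T)$, and let $\kappa=\kappa(T,G)$ be computed for $f-f^\star$. Then
\[
\tau_r(f,G,h^{(e)}_{\FJ})=f^\star\qquad\text{for all }r>2\kappa+3(n+m+2)(d+\ell).
\]
If some $g_j$ equals $R-|x|^2$ with $R>0$, the same holds for $\rho_r$.
Conversely, $\rho_r(f,G,h^{(e)}_{\FJ})=f^\star$ implies $r\ge\kappa$.
\end{theorem}

\begin{proof}
The set $T$ is admissible, and neither $T$ nor $\ell$ changes when $f$ is replaced by $f-f^\star$.
Theorem \ref{theo:rep} represents $f-f^\star$ on $T$ with order $w=\kappa+(N+2)(d+\ell)$.
Lemma \ref{lem:exact}(1), with $M=N+1$ and $\delta=d+2\le d+\ell$, gives the first claim.
The second follows from Lemma \ref{lem:exact}(2), since $R+1-|x|^2-|\mu|^2=g_j+(1-|\mu|^2)$.

Suppose that $\rho_r=f^\star$, and let $t<0$.
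There are $\xi>f^\star+t$ and $q\in Q_r(G)$ with $q=f-\xi$ on $T$.
On the level $f-f^\star=t$, the polynomial $q$ is a negative constant. Hence $\kappa\le r$.
\end{proof}

\begin{remark}
The levels of $f$ are open and closed in $T$. So $\kappa=0$ whenever only finitely many points of $T$ have a real value below $f^\star$.
No condition is placed on the set of minimizers or on the other levels.
On the unit ball, both relaxations are then exact for $r>3(n+3)(2d+3)$.
By Lemma \ref{lem:ell}(2), the order remains linear in $d$ for any fixed $g$, including cases where the Karush--Kuhn--Tucker conditions fail at every minimizer.
\end{remark}

\section{Degree bounds for the representation based on the Karush--Kuhn--Tucker conditions}\label{sec:KKT}

Here the parameter $\ell$ is not needed. The hypotheses are those of \cite[Theorems 11 and 12]{mai2}.

\begin{theorem}\label{theo:kkt}
Set $D:=(n+m+1)(d+1)$.
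\begin{enumerate}
\item Let $f$ be non-negative on $S(g)$, and let $T$ be $V(h_{\KKT})$ or $V_\C(h_{\KKT})$.
The least $w$ for which $f$ agrees on $T$ with an element of $Q_w(G)$ satisfies
$\kappa(T,G)\le w\le\kappa(T,G)+D$.
\item Assume that the Karush--Kuhn--Tucker conditions hold at some global minimizer of \eqref{eq:pop}.
Let $\kappa=\kappa(V_\C(h_{\KKT}),G)$ be computed for $f-f^\star$.
Then $\tau_r(f,G,h_{\KKT})=f^\star$ for all $r>2\kappa+3D$.
In particular, if only finitely many points of $V_\C(h_{\KKT})$ have a real value below $f^\star$, then $\tau_r(f,g,h_{\KKT})=f^\star$ for all $r>3D$.
\end{enumerate}
\end{theorem}

\begin{proof}
The system $h_{\KKT}$ has $M=N$ variables and degree at most $\delta=d+1$.
By Lemma \ref{lem:interp}(1), we can apply Lemma \ref{lem:glue} with $s=N(d+1)$. This gives the first statement.
Applying it to $f-f^\star$ and using Lemma \ref{lem:exact}(1) gives the second.
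\end{proof}

\begin{remark}
The same argument applies to any vector $h$ in $\R_d[x]$ with $V_\C(h)$ finite and $S(g)\cap V(h)\neq\emptyset$.
Append $\pm h$ to $g$, which does not change the relaxations. By Lemma \ref{lem:interp}(2) we can take $s=nd$, and $\kappa=0$.
So the moment relaxation for minimizing $f$ on $S(g)\cap V(h)$ is exact for $r>3(n+1)d$.
On the moment side, this removes the hypothesis at infinity of \cite{huaqu}, at the cost of a constant factor.
\end{remark}

\section{Lower bounds}\label{sec:lower}

The first statement below shows that the linear bounds are optimal up to a constant factor when $m=0$.
The other two show that $\kappa$ and $\ell$ cannot be omitted from Theorem \ref{theo:rep}.
In particular, no bound polynomial in $n$, $m$ and $d$ is possible in \cite[Theorems 1 and 2]{mai2} as they are stated.

\begin{theorem}\label{theo:lower}
In each of the following cases there are $f$ and $g$ of degree at most $d$, with $f\ge0$ on $S(g)\ne\emptyset$, that have the stated properties.
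\begin{enumerate}
\item Let $m=0$, $d=2k+2$ and $nk\ge4$. Every sum of squares that agrees with $f$ on $V(h_{\FJ})$ has order greater than $n(d-2)/4$.
\item Let $m=n\ge3$ and let $d$ be even. The set $f(C_\C(g))$ is finite, and $\kappa(V(h_{\FJ}),\Pi g)\ge d^{\,n-2}/2$.
\item Let $n=2k+3$ and $m=4k+4$, with $k\ge1$ and $d\ge2$. The set $f(S(g))$ is finite, and every $q\in Q_w(\Pi g)$ that agrees with $f$ on $(S(g)\times\R^{m+1})\cap V(h_{\FJ})$ has $w\ge d^{\,k}/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $a=\lfloor nk/2\rfloor$.
We use the following result of Blekherman, Gouveia and Pfeiffer \cite[Theorem 1.2]{bgp}, which extends one of Laurent \cite{laurent}:
on $\{0,1\}^{nk}$, the function $(\sum_jy_j-a)(\sum_jy_j-a-1)$ is not a sum of squares of polynomials of degree at most $a$.
Put $u:=(\sum_ix_i-a)(\sum_ix_i-a-1)$.
Substituting a sum of $k$ Boolean variables for each $x_i$ shows that $u$ is not such a sum of squares on the grid $\{0,\dots,k\}^n$.

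Let $P(t)=t(t-1)\cdots(t-k)$. Choose $R\in\R_k[t]$ with $RP'=1$ at the roots of $P$. Put
\[
f_0:=u-\sum_iP(x_i)R(x_i)\frac{\partial u}{\partial x_i},\qquad \sigma:=\sum_iP(x_i)^2 .
\]
On the grid we have $f_0=u\ge0$ and $\nabla f_0=0$, while the Hessian of $\sigma$ is positive definite.
So $f_0/\sigma$ is bounded below near the grid. It is bounded at infinity because $\deg f_0\le d$.
Hence $f:=f_0+A\sigma$ is non-negative for large $A$.
The grid, with $\mu_0=1$, lies in $V(h_{\FJ})$, and $f=u$ on it.
The order is therefore at least $a+1>n(d-2)/4$.

(2) We adapt the telescopic system used in \cite{gv}. Take $f=x_{n-1}^2-1$ and
\[
g_j=x_{j+1}-x_j^d\quad(j\le n-2),\qquad g_{n-1}=x_{n-1}^2-x_{n-1},\qquad g_n=x_1x_n-1 .
\]
The set $S(g)$ contains $(1,\dots,1)$.
On it $x_1\neq0$, so $x_{n-1}>0$. Thus $x_{n-1}\ge1$ and $f\ge0$.

Consider a linear relation among active gradients.
It cannot involve $\nabla g_n$, since only $g_n$ depends on $x_n$ and $x_1\neq0$ when $g_n=0$.
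The gradients of $g_1,\dots,g_{n-2}$ are independent.
So $g_{n-1}=0$ on $C_\C(g)$, and $f(C_\C(g))\subset\{-1,0\}$.

For $s>0$, let $x_j=s^{d^{j-1}}$ for $j\le n-2$, $x_{n-1}=0$, $x_n=1/s$ and $\mu=(1,0,\dots,0)$.
This curve lies in $V(h_{\FJ})\cap\{f=-1\}$.
All $g_j$ vanish on it, except $g_{n-2}=-s^{d^{n-2}}$.
An element of $Q_\kappa(\Pi g)$ that equals $-1$ on the curve thus gives $-1=\sigma_0-s^{d^{n-2}}\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degree at most $2\kappa$.
Then $s^{-d^{n-2}}\le\sigma_1=O(s^{-2\kappa})$ as $s\to0$, so $2\kappa\ge d^{n-2}$.

(3) The variables are $t,v,u_0,\dots,u_k,y_0,\dots,y_{k-1}$, and we put $y_k:=0$.
Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$.
Take $f=1+t$, and let $g$ consist of the polynomials
\[
vu_0-1,\qquad y_0-tu_k,\qquad u_i-u_{i-1}^d,\qquad u_k^{d-1}y_i-u_k^d\,\mathcal T_d(y_{i-1}/u_k)\qquad(1\le i\le k)
\]
and their negatives. Then $S(g)$ is the union of the curves
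\[
v=1/s,\qquad u_i=s^{d^i},\qquad y_i=s^{d^k}\mathcal T_{d^i}(t)\qquad(s\in\R\setminus\{0\}),
\]
one for each of the $d^k$ roots $t\in(-1,1)$ of $\mathcal T_{d^k}$.
Let $\mu^\circ$ have entries $1/\sqrt2$ at the two constraints $\pm(vu_0-1)$ and zero elsewhere. Then $S(g)\times\{\mu^\circ\}\subset V(h_{\FJ})$.

Suppose that $q$ exists with $2w<d^k$.
All $g_j$ vanish on $S(g)$, so setting $\mu=\mu^\circ$ gives $1+t=\sum_jp_j^2$ on $S(g)$ with $\deg p_j\le w$.
On each curve $p_j$ is a bounded Laurent polynomial in $s$, so it equals its constant term.
A monomial of degree at most $w$ that contains some $y_i$ has order at least $d^k-w>0$ in $s$.
Hence this constant term is $\tilde p_j(t)$, where $\tilde p_j\in\R_w[t]$ is the same polynomial for all the curves.
The identity $1+t=\sum_j\tilde p_j(t)^2$ holds at $d^k>\max\{1,2w\}$ points, and therefore on $\R$. This is false at $t=-2$.
\end{proof}

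\begin{thebibliography}{99}

\bibitem{bkm} L.~Baldi, T.~Krick, and B.~Mourrain. An effective Positivstellensatz over the rational numbers for finite semialgebraic sets. Preprint, 2024.

\bibitem{bgp} G.~Blekherman, J.~Gouveia, and J.~Pfeiffer. Sums of squares on the hypercube. \emph{Math. Z.}, 284:41--54, 2016.

\bibitem{bombieri} E.~Bombieri. Algebraic values of meromorphic maps. \emph{Invent. Math.}, 10:267--287, 1970.

\bibitem{demailly} J.-P. Demailly. Estimations $L^2$ pour l'op\'erateur $\bar\partial$ d'un fibr\'e vectoriel holomorphe semi-positif au-dessus d'une vari\'et\'e k\"ahl\'erienne compl\`ete. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 15:457--511, 1982.

\bibitem{dnp} J.~Demmel, J.~Nie, and V.~Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. \emph{J. Pure Appl. Algebra}, 209:189--200, 2007.

\bibitem{el} L.~Ein and R.~Lazarsfeld. A geometric effective Nullstellensatz. \emph{Invent. Math.}, 137:427--448, 1999.

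\bibitem{gv} D.~Grigoriev and N.~Vorobjov. Complexity of Null- and Positivstellensatz proofs. \emph{Ann. Pure Appl. Logic}, 113:153--160, 2001.

\bibitem{hormander} L.~H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.}, 113:89--152, 1965.

\bibitem{huaqu} Z.~Hua and Z.~Qu. Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety. arXiv:2110.13766, 2021.

\bibitem{huang} L.~Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930, 2026.

\bibitem{jk} Z.~Jelonek and K.~Kurdyka. On asymptotic critical values of a complex polynomial. \emph{J. Reine Angew. Math.}, 565:1--11, 2003.

\bibitem{jh} C.~Josz and D.~Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization. \emph{Optim. Lett.}, 10:3--10, 2016.

\bibitem{kollar} J.~Koll\'ar. Sharp effective Nullstellensatz. \emph{J. Amer. Math. Soc.}, 1:963--975, 1988.

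\bibitem{krivine} J.-L. Krivine. Anneaux pr\'eordonn\'es. \emph{J. Analyse Math.}, 12:307--326, 1964.

\bibitem{kos} K.~Kurdyka, P.~Orro, and S.~Simon. Semialgebraic Sard theorem for generalized critical values. \emph{J. Differential Geom.}, 56:67--92, 2000.

\bibitem{lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11:796--817, 2001.

\bibitem{llr} J.~B. Lasserre, M.~Laurent, and P.~Rostalski. Semidefinite characterization and computation of zero-dimensional real radical ideals. \emph{Found. Comput. Math.}, 8:607--647, 2008.

\bibitem{laurent} M.~Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. \emph{Math. Oper. Res.}, 28:871--883, 2003.

\bibitem{laz} R.~Lazarsfeld. \emph{Positivity in Algebraic Geometry I, II}. Springer, 2004.

\bibitem{lpr} H.~Lombardi, D.~Perrucci, and M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. \emph{Mem. Amer. Math. Soc.}, 263(1277), 2020.

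\bibitem{mai1} N.~H.~A. Mai. Exact polynomial optimization strengthened with Fritz John conditions. arXiv:2205.04254, 2022.

\bibitem{mai2} N.~H.~A. Mai. Complexity for exact polynomial optimization strengthened with Fritz John conditions. arXiv:2205.11797, 2022.

\bibitem{maimagron} N.~H.~A. Mai and V.~Magron. Sums of squares representations on singular loci. arXiv:2303.05081, 2023.

\bibitem{nie13} J.~Nie. An exact Jacobian SDP relaxation for polynomial optimization. \emph{Math. Program.}, 137:225--255, 2013.

\bibitem{nie19} J.~Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. \emph{Math. Program.}, 178:1--37, 2019.

\bibitem{nds} J.~Nie, J.~Demmel, and B.~Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. \emph{Math. Program.}, 106:587--606, 2006.

\bibitem{schweighofer} M.~Schweighofer. Global optimization of polynomials using gradient tentacles and sums of squares. \emph{SIAM J. Optim.}, 17:920--942, 2006.

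\bibitem{stengle} G.~Stengle. A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. \emph{Math. Ann.}, 207:87--97, 1974.

\end{thebibliography}
\end{document}
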